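\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RES}{\mathsf{RES}}
\newcommand{\ASPT}{\mathsf{ASP\mbox{\sf -}T}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\PHP}{\mathrm{PHP}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\IF}{\leftarrow}
\newcommand{\naf}{{\sim}}

\title{Unlimited Random Rule Redundancy Leaves\\ the Pigeonhole Principle Hard for Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redundant rules can shorten proofs for logic programs exponentially. J\"arvisalo and Oikarinen experimented with adding such rules at random: each new atom is defined as the conjunction of two literals drawn from those already present. We analyze this process for uniform draws. Run forever, it almost surely defines every Boolean function of the original atoms. Nevertheless, with probability $1-O(n^{-1/2})$, no number of these rules gives the completion of the pigeonhole program with $n+1$ pigeons and $n$ holes a Resolution proof of length at most $2^{n^\varepsilon}$, where $\varepsilon>0$ is a constant. The prover may inspect all the rules and pays only for the clauses it uses. A bound of the same form holds for bounded-depth Frege systems. For tight programs on $n$ atoms that are padded with facts to $n^5$ atoms, we also characterize what the random rules achieve. With high probability, and up to terms polylogarithmic in $n$, the logarithm of the shortest proof length is polynomially related to the least $k$ for which Resolution over conjunctions of $k$ literals has a proof of length $2^k$. After padding with facts, random rules reduce the Resolution complexity of the pigeonhole program with $2n$ pigeons from exponential to quasi-polynomial.
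\end{abstract}

\noindent\textbf{Keywords:} answer set programming, extension rule, proof complexity, random circuits, redundancy

\section{Introduction}

In answer set programming (ASP), a rule $p\IF l_1,l_2$ with a new head $p$ has no effect on satisfiability, but it gives a solver a new atom to reason about. J\"arvisalo and Oikarinen (2008) added the introduction of such rules to the ASP Tableaux of Gebser and Schaub (2006). On tight programs the resulting calculus matches Extended Resolution (Tseitin 1968). In particular it has polynomial proofs of the pigeonhole principle (Cook 1976), which is exponentially hard for Resolution (Haken 1985).

The difficulty is to find the rules. Solvers and preprocessors that introduce definitions rely on heuristics (Audemard et al.\ 2010; Manthey et al.\ 2012). J\"arvisalo and Oikarinen tried the simplest alternative. Their procedure \textsc{AddRandomRedundancy} repeatedly draws two literals of the current program and gives their conjunction a name. On the pigeonhole program a few such rules already reduced the number of decisions of some solvers. This raises the question of how much of the power of the extension rule can be had by chance. Random definitions are nested to unbounded depth, and we show that they eventually express every Boolean function, including those in Cook's proof. One might therefore expect a long enough run to contain everything that a short proof needs.

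Our main result is that it does not. With high probability the pigeonhole program stays exponentially hard for Resolution, and for bounded-depth Frege systems, after \emph{any} number of uniformly random rules (Theorem~\ref{php}). The prover may choose its rules with hindsight from the whole infinite sequence, and unused rules cost nothing. The bound follows from a statement about random circuits that does not mention the program (Theorem~\ref{collapse}). Fix in advance the values of all but an $o(1/L^3)$ fraction of at most $2^L$ original atoms. Then, with high probability, \emph{every} set of $2^L$ random rules can be satisfied by substituting for each atom a function of $O(L^3)$ original atoms.

We also show what random rules can do. If at least $19/20$ of the atoms are facts, then for constant $k$ polynomially many random rules let Resolution simulate $\RES(k)$, its extension to conjunctions of $k$ literals, with high probability. For polylogarithmic $k$, quasi-polynomially many rules suffice (Theorem~\ref{simulation}). For tight programs with enough facts, the two directions together determine the power of random redundancy up to a quasi-polynomial (Corollary~\ref{exact}).

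Earlier lower bounds in the presence of extension variables restrict the form of the definitions. Each variable may depend on only a few original variables (Alekhnovich et al.\ 2004; Segerlind et al.\ 2004; Impagliazzo et al.\ 2023), or the nesting depth is bounded (Pitassi et al.\ 1993; Kraj\'\i\v{c}ek et al.\ 1995), or the definitions essentially respect a partition of the variables (Sheshadri 2026). Random rules have none of these properties, and we know of no earlier analysis of their effect on proof length. Their underlying graph is essentially the random circuit whose depth was studied by Arya et al.\ (1999). Our proof uses two ideas from other areas: the growth of Pemantle's min-plus tree (Auffinger and Cable 2017), and graph decomposition by exponential shifts (Miller et al.\ 2013, 2015). We prove the versions that we need.

Section~\ref{prel} fixes notation and lists the results that we quote. Section~\ref{random} defines the random process and shows that it expresses all functions. Section~\ref{sec:collapse} proves the substitution theorem, and Section~\ref{complexity} derives the bounds on proof length.

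\section{Preliminaries}\label{prel}

Logarithms written $\log$ are to base two.

\subsection{Programs and Their Completion}

A \emph{normal logic program} $\Pi$ is a finite set of rules $a\IF l_1,\dots,l_j$. The head is an atom or $\bot$, and each body literal is an atom $b$ or its default negation $\naf b$. A rule with an empty body is a \emph{fact}. The program is \emph{tight} if no atom depends positively on itself. We identify atoms with Boolean variables and write $\bar l$ for the complement of a literal $l$.

The \emph{clausal completion} $\comp(\Pi)$ has an additional variable $x_B$ for each body $B$. Its clauses say that $x_B$ is the conjunction of $B$, that each atom is the disjunction of the variables of its bodies, and that the bodies of rules with head $\bot$ are false. An atom whose only rule is a fact contributes just its unit clause. A tight program has a stable model if and only if its completion is satisfiable (Fages 1994).

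We work with clause sets $\C$ in which some variables are designated as \emph{atoms}. For $\comp(\Pi)$ these are the atoms of $\Pi$. For a partial assignment $\rho$, the restricted clause set is $\C|_\rho$.

The pigeonhole program $\PHP^{n'}_n$ consists of the rules
\[
p_{a,b}\IF\naf p'_{a,b},\qquad p'_{a,b}\IF\naf p_{a,b},\qquad
\bot\IF\naf p_{a,1},\dots,\naf p_{a,n},\qquad \bot\IF p_{a,b},p_{a',b}
\]
for pigeons $a\ne a'$ in $\{1,\dots,n'\}$ and holes $b\in\{1,\dots,n\}$. Let $\C^{n'}_n$ be the usual set of clauses $\{p_{a,1},\dots,p_{a,n}\}$ and $\{\bar p_{a,b},\bar p_{a',b}\}$. Each of them follows from $\comp(\PHP^{n'}_n)$ in one resolution step. Conversely, replace $p'_{a,b}$ by $\bar p_{a,b}$, the body variables of the rules with head $\bot$ by false, and the other body variables by their literals. This turns the completion into $\C^{n'}_n$ together with tautologies.

\subsection{Proof Systems}

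A \emph{Resolution} ($\RES$) proof for $\C$ derives the empty clause from clauses of $\C$ by inferring $A\cup B$ from $A\cup\{x\}$ and $B\cup\{\bar x\}$. Its length is the number of clauses occurring in it, so unused clauses of $\C$ are not counted. We allow weakening and tautological initial clauses, neither of which shortens proofs. Substituting literals or constants for variables does not lengthen a proof. Clause learning produces $\RES$ proofs (Beame et al.\ 2004).

A \emph{$k$-term} is a consistent set $P$ of at most $k$ literals over the atoms. A $\RES(k)$ proof for $\C$ is a $\RES$ proof that may also use, for each $k$-term $P$, a variable $y_P$ and the clauses
\begin{equation}\label{terms}
\{y_P\}\cup\{\bar l\mid l\in P\}\qquad\text{and}\qquad\{\bar y_P,l\}\quad(l\in P).
\end{equation}
When all variables are atoms, this is equivalent to Resolution over $k$-DNFs (Kraj\'\i\v{c}ek 2001; Atserias and Bonet 2004). A \emph{depth-$d$ Frege} proof is a refutation in a fixed Frege system whose formulas have depth at most $d$, with conjunctions and disjunctions of unbounded arity. Replacing each $y_P$ by the conjunction of $P$ turns a $\RES(k)$ proof into a Frege proof of constant depth and polynomially related size.

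\begin{theorem}[Known bounds]\label{known}\mbox{}
\begin{itemize}
\item[(i)] For every $d$ there is $\delta\in(0,1]$ such that, for large $r$, depth-$d$ Frege proofs for $\C^{r+1}_r$ have size at least $2^{r^\delta}$ (Pitassi et al.\ 1993; Kraj\'\i\v{c}ek et al.\ 1995).
\item[(ii)] $\RES$ proofs for $\C^{2n}_n$ have length $2^{\Omega(n)}$ (Buss and Tur\'an 1988).
\item[(iii)] For some $k=(\log n)^{O(1)}$, the set $\C^{2n}_n$ has a $\RES(k)$ proof of length $2^k$ (Maciel et al.\ 2002).
\end{itemize}
\end{theorem}

In ASP Tableaux ($\ASPT$), every deduction rule other than the well-founded and loop rules is unit propagation on a clause of the completion. A tableau proof of length $S$ without those rules therefore gives a $\RES$ proof of length $O(S)$; see J\"arvisalo and Oikarinen (2008, Section~3). The loop rules do not apply to tight programs. A single well-founded step can hide an arbitrarily long chain of rules, so \emph{we count it as $|U|$ steps, where $U$ is the unfounded set that it uses}. In a tight program such a step can be replaced by falsifying the atoms of $U$ and their bodies in the order of positive dependency, preceded by one cut if the step is a backward one. If every atom heads at most $b$ rules, a tableau proof of length $S$ for a tight program thus gives a $\RES$ proof of length $O(bS)$.

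\section{Random Extension}\label{random}

\begin{definition}
Let $v_1,\dots,v_N$ be the \emph{original} atoms of a program or clause set. At each time $t=N,N+1,\dots$, choose independently and uniformly an ordered pair $(l,l')$ of distinct literals among the $2t$ literals over $v_1,\dots,v_t$, and add the rule $v_{t+1}\IF l,l'$ with a new atom $v_{t+1}$. We write $E_m$ for the first $m$ rules and $E_\infty$ for all of them. For a set $E$ of these rules, $\df(E)$ contains the clauses $\{v,\bar l,\bar l'\}$, $\{\bar v,l\}$ and $\{\bar v,l'\}$ for each rule $v\IF l,l'$ in $E$.
\end{definition}

This is \textsc{AddRandomRedundancy} with uniform choices and no limit on the number of rules. It preserves tightness. We write $\Ex_t$ for expectation given the rules for the atoms up to $v_t$.

The $\RES$ complexities of $\comp(\Pi\cup E_m)$ and $\comp(\Pi)\cup\df(E_m)$ agree up to a constant factor. Indeed, each clause of $\df(E_m)$ follows from the former set in $O(1)$ steps. In the other direction, replace each new body variable $x_B$ by the first new atom with body $B$. Every resulting clause then follows from the latter set in $O(1)$ steps. The same translation works in bounded-depth Frege systems with polynomial overhead.

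\subsection{Partial Evaluation}

Let $\rho$ be a partial assignment to the original atoms, fixed before the rules are drawn. The unassigned original atoms are \emph{free}, and $u$ denotes their fraction among the $N$ original atoms. Give the free atoms the value $*$ and evaluate the rules in three-valued logic: a conjunction is $0$ if some conjunct is $0$, is $1$ if both are $1$, and is $*$ otherwise. Let $\val(l)$ be the resulting value of a literal $l$. Three-valued evaluation is \emph{monotone}: replacing an input $*$ by $0$ or $1$ never changes a value that is already $0$ or $1$.

\begin{lemma}\label{urn}
The fraction $u_t$ of the atoms $v_1,\dots,v_t$ that have value $*$ is a martingale.
\end{lemma}

\begin{proof}
There are $a=t(1+u_t)$ literals of value other than $0$, and $b=t(1-u_t)$ literals of value $1$. The next atom has value $*$ with probability
\[
\frac{a(a-1)-b(b-1)}{2t(2t-1)}=\frac{(a-b)(a+b-1)}{2t(2t-1)}=u_t. \qedhere
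\]
\end{proof}

\subsection{Every Function Is Eventually Defined}

Under $\rho$, each literal computes a Boolean function of the free atoms. Suppose that some literals computing the constant $1$ are \emph{marked} when they are created, on the basis of the rules drawn so far. Every literal is a \emph{copy} of itself. If the body of $v$ consists of a copy of $l$ and a marked literal, then $v$ is a copy of $l$ and $\bar v$ is a copy of $\bar l$. Let $B_s$ be the event that at every time $t\ge s$ at least $0.9t$ literals are marked.

\begin{lemma}\label{copies}
Condition on the process up to a time $s\ge\max\{N,3\}$, and let $l_1,l_2$ be literals present at time $s$ that compute distinct nonconstant functions. With probability at least $1-5/s$, either $B_s$ fails or some atom of index at most $s^{14}$ has a body consisting of a copy of $l_1$ and a copy of $l_2$.
\end{lemma}

\begin{proof}
Let $n_t\ge1$ be the number of copies of $l_1$ at time $t$. It increases by one when the new body consists of a marked literal and a copy of $l_1$ or $\bar l_1$. If at least $0.9t$ literals are marked, this has probability at least $2(2n_t)(0.9t)/(2t)^2=0.9n_t/t$.

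Put $f(n)=\prod_{j<n}(1-\frac1{2j})$, where $j$ starts at $1$. Then $f(n)\ge1/(2\sqrt n)$. Let $Y_t=f(n_t)$ if enough literals were marked at all times $s,\dots,t-1$, and let $Y_t=0$ otherwise. We have $\Ex_tY_{t+1}\le(1-0.45/t)Y_t$, and so $\Ex_s Y_t\le(s/t)^{0.45}$. For $t=s^{13}$, Markov's inequality gives
\[
\Pr[B_s\text{ and }n_t<t^{2/3}]\le2t^{1/3}(s/t)^{0.45}\le2/s.
\]
The same holds for $l_2$. If both literals have at least $t^{2/3}$ copies at time $t$, then each of the next $t$ rules has the required body with probability at least $t^{4/3}/(4t)^2$. All of them fail with probability at most $\exp(-t^{1/3}/16)\le1/s$, and $2t\le s^{14}$.
\end{proof}

\begin{theorem}\label{universal}
Almost surely, every Boolean function of the original atoms is computed by some literal of $E_\infty$.
\end{theorem}

\begin{proof}
Let $\rho$ be empty, and mark all literals that compute the constant $1$. We follow two assignments through the circuit, as Derrida and Pomeau (1986) did for random networks. Fix two assignments to the original atoms, and let $d_t$ be the fraction of the first $t$ atoms on which they differ. Each assignment makes $t$ literals true, and $a=t(1-d_t)$ literals are true under both. The next atom distinguishes the assignments with probability
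\[
2\,\frac{t(t-1)-a(a-1)}{2t(2t-1)}=d_t-\frac{t\,d_t^2}{2t-1}.
\]
Thus $\Ex_td_{t+1}\le d_t-d_t^2/(2t+2)$. Almost surely $d_t$ converges and $\sum_td_t^2/(t+1)$ is finite, so the limit is $0$. There are finitely many pairs of assignments. Hence the fraction of atoms that compute constants tends to $1$, and almost surely some $B_s$ holds.

Let $f$ and $g$ be distinct nonconstant functions. Consider the event that $B_s$ holds, that $f$ and $g$ are computed by time $s$, and that $f\wedge g$ is never computed. These events increase with $s$, and by Lemma~\ref{copies} their probability is at most $5/s$. They are therefore null. So the set of computed functions almost surely contains the variables and the constants and is closed under negation and conjunction.
\end{proof}

\section{Small Sets of Random Rules Collapse}\label{sec:collapse}

Theorem~\ref{universal} shows that the functions actually computed by the new atoms cannot all be simplified. However, a short proof uses few of the rules, and an atom whose rule is not used may be given any value.

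\begin{theorem}\label{collapse}
There is a constant $c$ such that the following holds for every sufficiently large integer $L$. Let $N\le2^L$, and let $\rho$ be a partial assignment, fixed in advance, that leaves a fraction $u$ of the original atoms free. With probability at least $1-c(uL^3+2^{-L})$, for every $G\subseteq E_\infty$ with $|G|\le2^L$ there is a map $\sigma$ from atoms to Boolean functions of the free atoms such that
\begin{itemize}
\item[(i)] $\sigma(v)=v$ for free atoms, and $\sigma(v)=\rho(v)$ for the other original atoms;
\item[(ii)] $\sigma(v)=\sigma(l)\wedge\sigma(l')$ for every rule $v\IF l,l'$ in $G$, where $\sigma$ commutes with negation;
\item[(iii)] every $\sigma(v)$ depends on at most $cL^3$ atoms.
\end{itemize}
\end{theorem}

\begin{example}
Suppose that $G$ contains $v\IF x,y$, where $\sigma(x)$ is nonconstant, and does not contain the rule for $y$. Setting $y=0$ makes $v$ constant. The prover can prevent this by putting into $G$ enough rules to tie $y$ to the original atoms. It can also add a rule $v'\IF x',\naf y$, so that $v$ and $v'$ need opposite values of $y$. Section~\ref{sec:soft} shows that the first defence is too expensive for most literals. Sections~\ref{sec:sparse} and~\ref{sec:loose} show that conflicts of the second kind can be distributed so that each atom is affected by few of them. Section~\ref{sec:weights} bounds the dependence that remains.
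\end{example}

We use the parameters
\[
R=10(L+2),\quad \kappa=2R+1,\quad \Delta=3000L^2,\quad D=2^\Delta,\quad \Lambda=\Delta^\kappa,\quad T=1300L\Delta,\quad t_i=2^TD^i.
\]
Thus $T=O(L^3)$ and $N\le t_0$. For large $L$ we have
\begin{equation}\label{slack}
e^{101L^2}\Lambda\le D^{1/20}.
\end{equation}
For $i\ge0$, \emph{window $i$} consists of the atoms $v_t$ with $t_i<t\le t_{i+1}$. Relative to this window, the atoms of index at most $t_i$ and their literals are \emph{old}.

\subsection{Most Literals Are Soft}\label{sec:soft}

Fix a window $i$. Give each old literal the \emph{cost} $c_i(l)=1$. For a rule $v\IF l,l'$ in the window, put
\[
c_i(v)=c_i(l)+c_i(l'),\qquad c_i(\bar v)=\min\{c_i(\bar l),c_i(\bar l')\}.
\]
A literal is \emph{soft} in window $i$ if $c_i(l)\ge2^{L+1}$, or if $i=0$ and $\val(l)=0$. For $t_i\le t<t_{i+1}$, let $q_t$ be the fraction of the $2t$ literals at time $t$ whose cost is less than $2^{L+1}$.

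The recursion for the costs is that of the critical min-plus tree, whose logarithm grows like the square root of the depth (Auffinger and Cable 2017). The next lemma is a weak version of this fact for our process.

\begin{lemma}\label{minplus}
With probability at least $1-2/t_0$, every window $i$ satisfies $\sum_{t_i\le t<t_{i+1}}q_t^2/(t+1)\le10L^2$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=\min\{\log x,L+2\}$, and let $\Phi_t\in[0,L+2]$ be the mean of $\varphi(c_i(l))$ over the literals at time $t$. Let $v\IF l,l'$ be the next rule, and put $x=c_i(l)$ and $x'=c_i(l')$. The pairs $(l,l')$ and $(\bar l,\bar l')$ have the same distribution. Hence
\begin{align*}
\Ex_t[\varphi(c_i(v))+\varphi(c_i(\bar v))]
&=\Ex_t[\varphi(x+x')+\varphi(\min\{x,x'\})]\\
&=2\Phi_t+\Ex_t[\varphi(x+x')-\varphi(\max\{x,x'\})].
\end{align*}
The last difference is nonnegative. It exceeds $\log(3/2)>1/2$ when $x$ and $x'$ lie in the same interval $[2^j,2^{j+1})$ with $0\le j\le L$. By the Cauchy--Schwarz inequality this happens with probability at least $q_t^2/(L+1)-1/(2t)$. Therefore
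\[
\Ex_t\Phi_{t+1}-\Phi_t\ge\frac1{4(t+1)}\Bigl(\frac{q_t^2}{L+1}-\frac1{2t}\Bigr).
\]
Since $|\Phi_{t+1}-\Phi_t|\le(L+2)/(t+1)$, the martingale $\sum_t(\Phi_{t+1}-\Ex_t\Phi_{t+1})$ over the window has variance at most $(L+2)^2/t_i$. With probability at least $1-1/t_i$, its final absolute value is at most $L+2$. In that case the expected increments sum to at most $2(L+2)$, and
\[
\sum_tq_t^2/(t+1)\le4(L+1)(2L+5)\le10L^2.
\]
Finally, $\sum_i1/t_i\le2/t_0$.
\end{proof}

\subsection{Weights}\label{sec:weights}

We next define weights that do not depend on $G$. They will bound the number of free atoms on which an atom can depend, for all $G$ at once.

For a literal $l$ present at time $t<t_0$, put $\beta_t(l)=0$ if $\val(l)=0$, and $\beta_t(l)=1$ otherwise. For $t_i\le t<t_{i+1}$, put $\beta_t(l)=1/\Delta$ if $l$ is soft in window $i$, and $\beta_t(l)=1$ otherwise.

Free atoms start with weight $2$, and the other original atoms with weight $0$. A literal has the weight of its atom. When $v_{t+1}\IF l,l'$ is drawn, its head receives the weight
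\begin{equation}\label{weight}
w(v_{t+1})=w(l)w(l')+w(l)\beta_t(l')+\beta_t(l)w(l').
\end{equation}
Immediately after the last atom of a window has received its weight, all weights are multiplied by $\Lambda$. The weights \emph{at time $t$} include any such multiplication that follows the creation of $v_t$.

\begin{lemma}\label{weights}
With probability $1-O(uT+1/t_0)$, both of the following hold.
\begin{itemize}
\item[(i)] Every new atom $v_t$ receives a weight of at most $t$.
\item[(ii)] There is no $t\ge t_0^5$ such that both body literals of $v_{t+1}$ have weight at least $1/\Lambda$ at time $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z_t$ and $b_t$ be the means of $w$ and $\beta_t$ over the literals at time $t$. Then $z_N=2u$, and the weight received by $v_{t+1}$ has conditional expectation at most $\frac{2t}{2t-1}(z_t^2+2b_tz_t)$. Put
\[
g_t=\frac{2b_t-1+1/T}{t+1}+\frac3{t^2},\qquad
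A_t=\Lambda^{|\{i\ge1\,\mid\,t_i\le t\}|}\exp\Bigl(\sum_{N\le s<t}g_s\Bigr).
\]
If $z_t\le1/T$, then the conditional expectation of the next mean weight, before any multiplication by $\Lambda$, is at most $z_t(1+g_t)\le z_te^{g_t}$. Also, $A_{t+1}$ is determined at time $t$. So $z_t/A_t$, stopped at the first time when $z_t>1/T$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-2e^{10}uT$ it never exceeds $e^{-10}/T$. By Lemma~\ref{urn} and the same inequality, with probability at least $1-uT$ we have $u_t\le1/T$ for all $t$. Assume these two events and the conclusion of Lemma~\ref{minplus}.

We now bound $A_t$. A fraction $(1+u_t)/2$ of the literals has value other than $0$. Hence $2b_t-1\le1/T$ for $t<t_0$, and $2b_t-1\le1/T+2/\Delta$ for $t_0\le t<t_1$. It follows that
\[
\ln A_t\le\frac2T\ln t_1+\frac2\Delta\ln D+5\le10\qquad(t<t_1).
\]
For $t\ge t_0$ we have $b_t\le q_t+1/\Delta$. Since $2q_t\le0.1+10q_t^2$, this gives $2b_t-1+1/T\le-0.85+10q_t^2$. By Lemma~\ref{minplus},
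\[
\sum_{t_i\le s<t}g_s\le-0.85\ln(t/t_i)+101L^2\qquad(t_i\le t\le t_{i+1}).
\]
With \eqref{slack} we obtain $A_{t_{i+1}}\le D^{-0.8}A_{t_i}$. For $i\ge1$ and $t_i\le t<t_{i+1}$ we then have
\[
\Lambda A_t\le e^{10}D^{-0.8i}D^{0.05}(t/t_i)^{-0.85}\le e^{10}(t_0/t)^{3/4}.
\]
In particular $A_t\le e^{10}$ for all $t$. The supermartingale is therefore never stopped, because at the stopping time we would have $z_t\le A_te^{-10}/T\le1/T$. Thus $z_t\le1$ for all $t$, which proves (i). Moreover,
\begin{equation}\label{decay}
\Lambda z_t\le(t_0/t)^{3/4}\qquad(t\ge t_1).
\end{equation}

At time $t$, at most a fraction $\Lambda z_t$ of the literals has weight at least $1/\Lambda$. Given the past, the probability of drawing two such literals is at most $(\Lambda z_t)^2$. So the probability that (ii) fails at a time when \eqref{decay} holds is at most $\sum_{t\ge t_0^5}(t_0/t)^{3/2}\le3/t_0$.
\end{proof}

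\subsection{Windows Have Few Short Cycles}\label{sec:sparse}

Let $\Gamma_i$ be the directed multigraph on window $i$ that has an edge $y\to x$ for each body literal of $x$ whose atom $y$ is in the window. It has no directed cycles. Paths, cycles and connectivity refer to the underlying undirected multigraph unless we call them directed. We say that $\Gamma_i$ is \emph{sparse} if every connected subgraph that is a union of at most $h=4R+10$ directed paths contains at most one cycle.

\begin{lemma}\label{sparse}
With probability at least $1-2t_0^{-1/2}$, every $\Gamma_i$ is sparse.
\end{lemma}

\begin{proof}
Take a subgraph that violates sparsity. It has more edges than vertices. Order its directed paths so that each meets the union of the earlier ones, and add each path edge by edge, outwards from a meeting point. Stop when the number of edges first exceeds the number of vertices. The graph $F$ obtained has exactly one more edge than vertices and is a union of at most $h$ directed paths.

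Thus $F$ has at most $h$ sources and at most $h$ sinks. The sum of $\mathrm{indegree}-1$ over its vertices is $1$, so at most $h+1$ vertices have indegree greater than one. The same holds for outdegrees. Call a vertex \emph{special} unless its indegree and outdegree are both one. Then $F$ consists of $j\le4h+2$ special vertices joined by $j+1$ edge-disjoint directed paths.

One prescribed edge into $v_{t+1}$ is present with probability at most $2/t$, and two prescribed edges into it with probability at most $(2/t)^2$. Different heads are independent. Give each possible edge into $v_{t+1}$ the factor $2/t$. The sum, over all possible directed paths between two given vertices, of the product of these factors is at most
\[
\frac2{t_i}\prod_{t_i\le t<t_{i+1}}\Bigl(1+\frac2t\Bigr)\le\frac{2D^2}{t_i}.
\]
Choosing the special vertices and the ends of the paths, we see that the expected number of graphs $F$ in $\Gamma_i$ is at most
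\[
\sum_{j\le4h+2}(Dt_i)^j\Bigl(\frac{2j^2D^2}{t_i}\Bigr)^{j+1}
\le\frac{D^{4(4h+3)}}{t_i}\le\frac{D^{650L}}{t_i}=\frac{t_0^{1/2}}{t_i}
\]
for large $L$. Now sum over $i$.
\end{proof}

We also need the following decomposition, which is due in substance to Miller et al.\ (2013, 2015).

\begin{lemma}\label{centres}
In any undirected graph with at most $2^{L+2}$ vertices, one can assign to each vertex $y$ a \emph{centre} $r(y)$ at distance at most $R$ from $y$, so that every vertex and its neighbours together have at most $R$ distinct centres.
\end{lemma}

\begin{proof}
Let the numbers $\xi_x$ be independent exponential variables of mean one. The \emph{score} of $x$ at $y$ is $\xi_x-\mathrm{dist}(x,y)$. Let $r(y)$ be the vertex with the highest score at $y$. Then $\mathrm{dist}(r(y),y)\le\xi_{r(y)}$. If $y$ is adjacent to $v$, the score of $r(y)$ at $v$ is within $2$ of the highest score at $v$.

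Suppose that at least $R+1$ scores at $v$ are finite. Condition on the $(R+1)$st highest score, on its vertex, and on the set of the $R$ vertices with higher scores. These $R$ scores exceed it by independent amounts, each of which stochastically dominates an exponential variable of mean one. So the probability that $R+1$ scores are within $2$ of the highest is at most $(1-e^{-2})^R\le e^{-R/8}$. Also $\Pr[\xi_x>R]=e^{-R}$. Since $2^{L+2}(e^{-R/8}+e^{-R})<1$, some outcome has both required properties.
\end{proof}

\subsection{Choosing Values for the Unused Atoms}\label{sec:loose}

Now fix $G$ with $|G|\le2^L$. An atom of index greater than $t_0$ is \emph{bound} if its rule is in $G$, and \emph{loose} otherwise. Suppose that every loose atom has been given a value $0$ or $1$. Evaluate the bound atoms, and all new atoms of index at most $t_0$, by their rules. This defines Boolean functions $\sigma(v)$ that satisfy (i) and (ii) of Theorem~\ref{collapse}. It also defines three-valued values $\val_G$, which agree with $\val$ up to index $t_0$.

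Call a literal or atom \emph{live} if its value under $\val_G$ is $*$. The body of a live new atom consists either of two live literals or of one live literal and one literal of value $1$. Put $s(v)=1$ for a free atom. For a live new atom, let $s(v)$ be the sum of $s$ over the atoms of its live body literals. Then $\sigma(v)$ is constant if $v$ is not live, and it depends on at most $s(v)$ atoms if $v$ is live.

Let $v$ be a live atom in window $i$. Its \emph{live tree} is obtained from $v$ by repeatedly expanding every live literal of the window into the two body literals of its atom. Different occurrences are expanded separately. The leaves are old live literals and literals of value $1$. A \emph{miss} is a leaf that has value $1$ and is soft in window $i$. Let $\mu(v)$ be the number of misses.

\begin{lemma}\label{misses}
Suppose that $\Gamma_i$ is sparse, and fix any values for the loose atoms of the earlier windows. Then the loose atoms of window $i$ can be given values such that $\mu(v)\le\kappa$ for every live atom $v$ of the window.
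\end{lemma}

\begin{proof}
Let $H$ be the subgraph of $\Gamma_i$ formed by the bound atoms of the window, the edges entering them, and the tails of these edges. It has at most $3\cdot2^L$ vertices. Loose atoms of the window that are not in $H$ get the value $0$.

\medskip\noindent\emph{Step 1: each vertex chooses an edge.}
A walk has \emph{at most $j$ pieces} if it is a concatenation of at most $j$ directed paths, each traversed in either direction. Erasing closed subwalks does not increase the number of pieces. Choose one edge on every cycle of $H$ that has at most $2R+4$ pieces, and delete these edges to obtain $H'$. Two distinct simple paths with the same ends contain a cycle made of a subpath of each. Hence
\begin{equation}\label{unique}
\text{in $H'$, two vertices are joined by at most one simple path with at most $R+2$ pieces.}
\end{equation}
Apply Lemma~\ref{centres} to the graph in which two vertices are adjacent if $H'$ has a directed path from one to the other. Each vertex $y$ is joined to $r(y)$ in $H'$ by a unique simple path $P_y$ with at most $R$ pieces. Call an edge $y\to x$ of $H$ \emph{loyal} if it is the first edge of $P_y$. At most one loyal edge leaves each vertex.

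\medskip\noindent\emph{Step 2: disloyal edges lie on few branches.}
The \emph{unfolding} of $H$ at $v$ is the tree whose nodes are the directed paths ending at $v$. We picture $v$ at the top. Each edge of the unfolding is an occurrence of an edge of $H$. An \emph{antichain} is a set of such occurrences of which no two lie on a common branch. We claim that every antichain of disloyal edges has at most $\kappa$ members.

First consider the unfolding $U(v)$ of $H'$ at $v$. By \eqref{unique}, each vertex occurs in it at most once. Suppose that the edge of $U(v)$ leaving $y$ is disloyal. Let $Q$ be the unique simple path with at most $R+1$ pieces from $v$ to $r(y)$. Then $y$ lies on $Q$. Otherwise, follow $U(v)$ upwards from $y$ until it first meets $Q$, and then follow $Q$ to $r(y)$. This is a simple path with at most $R+2$ pieces, so it equals $P_y$, and its first edge is loyal, a contradiction.

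By \eqref{unique} again, the part of $Q$ between $v$ and $y$ is the directed path from $y$ to $v$. Therefore all disloyal edges of $U(v)$ whose tails have the same centre lie on one branch. The vertices of $U(v)$ have at most $R$ centres, so an antichain of disloyal edges in $U(v)$ has at most $R$ members.

At most one deleted edge lies on a directed path of $H$ ending at $v$. Indeed, two such edges would have been chosen from two distinct cycles. These cycles and two directed paths to $v$ would form a connected union of at most $2(2R+4)+2=h$ directed paths, contrary to sparsity. So the unfolding of $H$ at $v$ consists of $U(v)$ and, possibly, one occurrence of a deleted edge $y\to x$ with a copy of $U(y)$ below it. The claim follows, since $\kappa=R+1+R$.

\medskip\noindent\emph{Step 3: private soft literals can be falsified.}
Define recursively an edge $y\to x$ of $H$ to be \emph{private} if it is loyal and all edges of $H$ entering $y$ are private. The private edges partition the vertices of $H$ into trees directed towards their roots. Only a root can have an entering edge that is not private.

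Below a private edge with literal $l$, the rules therefore form a formula for $l$. Its inner nodes are distinct bound atoms, and its leaves are old atoms and distinct loose atoms. It has at most $2^L+1<2^{L+1}$ leaves. Give the old leaves their values under $\val_G$. We claim that if $l$ is soft, then some values of the loose leaves give $l$ the value $0$.

If $i=0$ and $\val(l)=0$, give each loose leaf $y$ the value $\val(y)$ when that is $0$ or $1$, and the value $0$ otherwise. The claim follows by monotonicity.

In the other case $c_i(l)\ge2^{L+1}$. It suffices to show by induction that if a literal over a node of the formula cannot be given the value $0$, then its cost is at most the number of leaves at or below that node. This holds for old leaves, and vacuously for loose ones. Let $x\IF l_1,l_2$ be an inner node. If $x$ cannot be falsified, then neither $l_1$ nor $l_2$ can, and the two bounds add. If $\bar x$ cannot be falsified, then one of $\bar l_1,\bar l_2$ cannot, because their loose leaves are disjoint. The bound for that literal also bounds $c_i(\bar x)$.

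\medskip\noindent\emph{Step 4: the values.}
Treat each tree of private edges separately. Evaluate it with the old atoms at their values under $\val_G$, and with $*$ on the non-private edges entering the root. Start with all loose atoms equal to $0$, and visit the bound atoms $x$ of the tree in decreasing order of index. If $x$ currently has value $*$ and has an entering private edge whose literal is soft, use Step~3 to reset the loose atoms below that edge so that $x$ gets the value $0$.

Atoms visited earlier are not below $x$. They are affected only through $x$, whose value changes from $*$ to $0$. By monotonicity, those with value $0$ or $1$ keep it. At the end, every atom with an entering private edge whose literal is soft has value $0$ or $1$ in its tree. By monotonicity once more, it has the same value under $\val_G$, and so it is not live.

\medskip\noindent\emph{Step 5: counting misses.}
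An old literal has cost $1$. If it is soft, then $i=0$ and its value is $0$. So every miss in the live tree of $v$ is a literal of the window, and it corresponds to an edge in the unfolding of $H$ at $v$. These edges form an antichain, because misses are leaves of the live tree. Each enters a live atom, so by Step~4 none is private. Hence there is a disloyal edge at or below each of them. These disloyal edges also form an antichain, and Step~2 gives $\mu(v)\le\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{collapse}}

The conclusions of Lemmas~\ref{weights} and~\ref{sparse} do not refer to $G$, and they hold together with probability $1-O(uL^3+2^{-L})$. Assume them. Given $G$, choose the values of the loose atoms window by window, using Lemma~\ref{misses}. We show by induction on $i$ that
\begin{equation}\label{invariant}
\text{at time $t_i$, every live atom $v$ present has weight at least $2^{s(v)}$.}
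\end{equation}
For $i=0$, use induction on the index. Free atoms have weight $2$. If both body literals of $v$ are live, use the first term of \eqref{weight}. If one is live and the other has value $1$, then the latter has $\beta_t=1$, and one of the other two terms gives the bound.

Assume \eqref{invariant} for $i$. The same argument in window $i$ loses a factor $\Delta$ exactly at the misses. A live atom $v$ of the window thus receives a weight of at least
\[
\Delta^{-\mu(v)}2^{s(v)}\ge2^{s(v)}/\Lambda.
\]
The multiplication by $\Lambda$ at the end of the window gives \eqref{invariant} for $i+1$.

Consequently every live atom has weight at least $2^{s(v)}/\Lambda$ from its creation onwards. For a live new atom of index at most $t_0^5$, Lemma~\ref{weights}(i) gives $s(v)\le5T+\log\Lambda\le6T$. By Lemma~\ref{weights}(ii), a live atom of larger index has only one live body literal, and it inherits its value of $s$ from that literal. So $s(v)\le6T=O(L^3)$ for all live atoms. \qed

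\section{Proof Complexity}\label{complexity}

\subsection{Eliminating Random Rules from Proofs}

\begin{theorem}\label{transfer}
There is an integer constant $c'$ with the following property. Let $\C$ be a clause set with $N$ atoms, let $L,\rho,u$ be as in Theorem~\ref{collapse}, and put $K=c'L^3$. With probability $1-O(uL^3+2^{-L})$, both of the following hold.
\begin{itemize}
\item[(i)] If $\C\cup\df(E_\infty)$ has a $\RES$ proof of length at most $2^L$, then $\C|_\rho$ has a $\RES(K)$ proof of length at most $2^K$.
\item[(ii)] If $\C\cup\df(E_\infty)$ has a depth-$d$ Frege proof of size at most $2^L$, then $\C|_\rho$ has a Frege proof of depth $d+O(1)$ and size $2^{O(K)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $G$ consist of the rules that contribute an initial clause to the proof. Take $\sigma$ from Theorem~\ref{collapse}. Let $V(v)$ be the set of atoms on which $\sigma(v)$ depends, and let $J=O(L^3)$ bound the sizes of these sets.

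(i): For a literal $l$ over an atom $v$, let $[l]$ be the set of variables $y_P$ such that $P$ is a total assignment to $V(v)$ that satisfies $\sigma(l)$. For literals over variables that are not atoms, put $[l]=\{l\}$. For each clause $C$ of the proof we derive $[C]=\bigcup_{l\in C}[l]$.

Suppose that $C\in\C$. If $\rho$ satisfies $C$, then $[C]$ contains $y_\emptyset$, which is a unit clause of \eqref{terms}. Otherwise $[C]$ follows from $C|_\rho$ by resolving with at most $2N$ clauses $\{y_{\{l\}},\bar l\}$.

Suppose that $C\in\df(G)$. Then $\sigma$ makes $C$ identically true, and at most $3J$ atoms are involved. Every assignment $\alpha$ to these atoms contains a term $P$ with $y_P\in[C]$. So $[C]\cup\{\bar l\mid l\in\alpha\}$ follows from \eqref{terms} by weakening. Resolving these clauses along a complete binary tree gives $[C]$ in $O(8^J)$ steps.

Suppose that $A\cup B$ is inferred by resolving on an atom $v$. For $y_P\in[v]$ and $y_Q\in[\bar v]$, the terms $P$ and $Q$ are contradictory, so $\{\bar y_P,\bar y_Q\}$ follows from \eqref{terms} in one step. From $[B]\cup[\bar v]$ we thus derive $[B]\cup\{\bar y_P\}$ for every $y_P\in[v]$. Resolving these with $[A]\cup[v]$ gives $[A]\cup[B]$ in $O(4^J)$ steps in all. Other inferences are unchanged. The total length is $2^{O(L^3)}$.

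(ii): Substitute for each atom $v$ a DNF for $\sigma(v)$ over $V(v)$. The initial clauses from $\C$ follow from $\C|_\rho$. Those from $\df(G)$ become tautologies in at most $3J$ variables, and case analysis proves each of them in constant depth and size $2^{O(J)}$.
\end{proof}

\subsection{The Pigeonhole Principle Remains Hard}

\begin{theorem}\label{php}
For every $d$ there is $\varepsilon>0$ such that, with probability $1-O(n^{-1/2})$, the following statements hold for all $m$ simultaneously.
\begin{itemize}
\item[(i)] Every $\RES$ proof for $\comp(\PHP^{n+1}_n\cup E_m)$ has length greater than $2^{n^\varepsilon}$.
\item[(ii)] Every depth-$d$ Frege proof for this clause set has size greater than $2^{n^\varepsilon}$.
\item[(iii)] Every $\ASPT$ proof for $\PHP^{n+1}_n\cup E_m$ has length greater than $2^{n^\varepsilon}$, when a well-founded step is counted by the size of its unfounded set.
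\end{itemize}
The same is true if polynomially many facts on new atoms are added before the rules are drawn.
\end{theorem}

\begin{proof}
Put $r=\lfloor\sqrt n\rfloor$. Let $\rho$ place pigeon $b+1$ in hole $b$ for every $b>r$, and set to false all other $p_{a,b}$ with $a>r+1$ or $b>r$. It gives the corresponding atoms $p'_{a,b}$ the complementary values and makes any added facts true. The free atoms are the $p_{a,b}$ and $p'_{a,b}$ with $a\le r+1$ and $b\le r$. Hence $u\le r(r+1)/(n(n+1))\le2/n$. The substitution of Section~\ref{prel} turns the restricted completion into $\C^{r+1}_r$ together with tautologies.

Take $\delta$ from Theorem~\ref{known}(i) for a sufficiently large depth $d+O(1)$. Put $L=\lceil n^{\delta/7}\rceil$ and $\varepsilon=\delta/8$. For large $n$ we have $N\le2^L$, and the conclusions of Theorem~\ref{transfer} hold with probability $1-O(n^{-4/7})$.

Suppose that one of (i)--(iii) fails for some $m$. By the translations of Sections~\ref{prel} and~\ref{random}, the completion of the original program together with $\df(E_\infty)$ has a $\RES$ proof or a Frege proof of depth $d+O(1)$ whose size is $2^{O(n^\varepsilon)}\le2^L$. Theorem~\ref{transfer} then gives a Frege proof for $\C^{r+1}_r$ of depth $d+O(1)$ and size $2^{O(n^{3\delta/7})}$. This is less than $2^{r^\delta}$ for large $n$, a contradiction.
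\end{proof}

By Theorem~\ref{universal}, the functions in Cook's polynomial proof are almost surely all computed by literals of $E_\infty$. Theorem~\ref{php} shows that, with high probability, no short proof can make use of them.

\subsection{Facts and the Exact Power of Random Rules}

Facts supply constants, and constants let the process make copies of the literals that it has already built. For a clause set $\C$ with $n$ atoms, let $\C^{(N)}$ be the result of adding positive unit clauses on $N-n$ new atoms. For a program, $\Pi^{(N)}$ is the result of adding these atoms as facts. Random rules are then drawn starting from all $N$ atoms.

\begin{theorem}\label{simulation}
Let $\C$ have $n$ atoms, let $N\ge20n$ and $k\ge1$, and put $M=N^{28k^5}$. With probability $1-O(1/N)$, every $\RES(k)$ proof of length $S$ for $\C$ yields a $\RES$ proof of length $S+O(M^2)$ for $\C^{(N)}\cup\df(E_M)$.
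\end{theorem}

\begin{proof}
Let $\rho$ make the $N-n$ added atoms true, and mark the literals with $\val(l)=1$. The martingale $u_t$ starts at $n/N\le1/20$, and its increments are at most $1/(t+1)$ in absolute value. By Kolmogorov's inequality it stays at most $1/10$ with probability at least $1-400/N$. In that case $B_N$ holds.

Put $s_0=N^{k+1}$ and $s_{j+1}=s_j^{14}$. We find, by time $s_j$, a literal $e_P$ that computes $P$ for every nonempty $k$-term $P$ with $|P|\le2^j$. Let $e_{\{l\}}=l$. If $2^j<|P|\le2^{j+1}$, split $P$ into two nonempty parts $P_1,P_2$ of size at most $2^j$. Apply Lemma~\ref{copies} at time $s_j$, and let $e_P$ be an atom whose body consists of a copy of $e_{P_1}$ and a copy of $e_{P_2}$. There are at most $(2n+1)^k\le N^k$ terms, so the probability that $B_N$ holds and some step fails is at most $5N^k/s_0=5/N$. All these atoms have index at most $s_{\lceil\log k\rceil}\le M$. For $e_\emptyset$ take one of the added atoms.

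The unit clauses of all marked literals up to index $M$ follow from $\C^{(N)}\cup\df(E_M)$ in $O(M)$ steps. A chain of copies gives the equivalence of its two ends in $O(M)$ further steps. So we can derive the clauses for $e_P\equiv e_{P_1}\wedge e_{P_2}$, and from them, by induction on $|P|$, the clauses \eqref{terms} with $e_P$ in place of $y_P$. This takes $O(M^2)$ steps for all terms together. Finally, substitute $e_P$ for $y_P$ in the given proof.
\end{proof}

Since $\RES(2)$ is exponentially stronger than $\RES$ (Segerlind et al.\ 2004), polynomially many random rules can already give an exponential gain on padded clause sets. With more padding, Theorems~\ref{transfer} and~\ref{simulation} match up to a quasi-polynomial.

\begin{corollary}\label{exact}
Let $\Pi$ be an unsatisfiable tight program with $n\ge3$ atoms. Let $k$ be the least integer with $k\ge\log n$ such that $\comp(\Pi)$ has a $\RES(k)$ proof of length at most $2^k$. Let $S$ be the least length, over all $m$, of a $\RES$ proof for $\comp(\Pi^{(n^5)}\cup E_m)$. With probability $1-O(1/n)$,
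\[
k=O\bigl(\log^3(nS)\bigr)\qquad\text{and}\qquad\log S=O(k^6).
\]
The upper bound on the length is attained with $m=2^{O(k^6)}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{simulation}. For the other bound, note first that $k=O(n)$. Indeed, one can branch on all atoms and then propagate to the at most $4^n$ body variables.

Let $L$ be the greatest integer with $c'L^3<k$. If $L<5\log n$, or if $L$ is below the constant required by Theorem~\ref{collapse}, then $k=O(\log^3n)$ and we are done. Otherwise apply Theorem~\ref{transfer}, with $\rho$ making the added facts true. Here $u=n^{-4}$, so its conclusion fails with probability $O(1/n)$. By the minimality of $k$, there is then no $\RES$ proof of length at most $2^L$ for $\comp(\Pi)^{(n^5)}\cup\df(E_\infty)$. Hence $S=\Omega(2^L)$.
\end{proof}

\begin{corollary}\label{weak}
Let $\Pi_n$ be $\PHP^{2n}_n$ together with $76n^2$ facts on new atoms. Every $\RES$ proof for $\comp(\Pi_n)$ has length $2^{\Omega(n)}$. For some $m=2^{(\log n)^{O(1)}}$, with probability $1-O(n^{-2})$, the clause set $\comp(\Pi_n\cup E_m)$ has a $\RES$ proof of length $2^{(\log n)^{O(1)}}$.
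\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{known}(ii). The program $\PHP^{2n}_n$ has $4n^2$ atoms, so Theorem~\ref{simulation} applies with $N=80n^2$. Combine it with Theorem~\ref{known}(iii).
\end{proof}

J\"arvisalo and Oikarinen observed that repeatedly deleting rules whose heads occur in no body destroys their hand-built polynomial proof. This simplification also reduces $\Pi_n\cup E_m$ to $\PHP^{2n}_n$. Corollary~\ref{weak} shows that it can raise the $\RES$ complexity from quasi-polynomial to exponential even when the deleted rules were produced without looking at the program.

\section{Conclusions}

With high probability, uniformly random redundant rules leave the pigeonhole program with $n+1$ pigeons exponentially hard for Resolution and bounded-depth Frege systems, however many are added. On tight programs padded with enough facts, their effect on Resolution is, up to a quasi-polynomial, that of naming all short conjunctions.

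The time at which rules are selected is essential. Suppose that a solver may reject a rule before the next one is drawn. It then obtains any desired rule with two distinct body literals after $O(t^2)$ draws in expectation, and so it has the full power of the extension rule. Selection after the drawing, even from an infinite sequence, does not give this power. This supports the view of J\"arvisalo and Oikarinen that redundancy should be added in a controlled way.

Our results concern the existence of proofs and give no upper bounds on the running times of solvers. The exponent in Theorem~\ref{php} is small, so gains like those seen in experiments are not excluded. Two questions remain open. We do not know whether Theorem~\ref{simulation} holds without padding. Nor do we know whether the lower bound extends from the uniform process to every distribution of extension rules that is invariant under renaming the original atoms.

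\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alekhnovich, M., Ben-Sasson, E., Razborov, A. A., and Wigderson, A. 2004. Pseudorandom generators in propositional proof complexity. \emph{SIAM Journal on Computing} 34, 67--88.

Arya, S., Golin, M. J., and Mehlhorn, K. 1999. On the expected depth of random circuits. \emph{Combinatorics, Probability and Computing} 8, 209--228.

Atserias, A. and Bonet, M. L. 2004. On the automatizability of resolution and related propositional proof systems. \emph{Information and Computation} 189, 182--201.

Audemard, G., Katsirelos, G., and Simon, L. 2010. A restriction of extended resolution for clause learning SAT solvers. In \emph{Proc.\ AAAI 2010}.

Auffinger, A. and Cable, D. 2017. Pemantle's min-plus binary tree. arXiv:1709.07849.

Beame, P., Kautz, H., and Sabharwal, A. 2004. Towards understanding and harnessing the potential of clause learning. \emph{Journal of Artificial Intelligence Research} 22, 319--351.

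Buss, S. R. and Tur\'an, G. 1988. Resolution proofs of generalized pigeonhole principles. \emph{Theoretical Computer Science} 62, 311--317.

Cook, S. A. 1976. A short proof of the pigeon hole principle using extended resolution. \emph{SIGACT News} 8(4), 28--32.

Derrida, B. and Pomeau, Y. 1986. Random networks of automata: a simple annealed approximation. \emph{Europhysics Letters} 1, 45--49.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. \emph{Journal of Methods of Logic in Computer Science} 1, 51--60.

Gebser, M. and Schaub, T. 2006. Tableau calculi for answer set programming. In \emph{Proc.\ ICLP 2006}.

Haken, A. 1985. The intractability of resolution. \emph{Theoretical Computer Science} 39, 297--308.

Impagliazzo, R., Mouli, S., and Pitassi, T. 2023. Lower bounds for polynomial calculus with extension variables over finite fields. In \emph{Proc.\ CCC 2023}.

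J\"arvisalo, M. and Oikarinen, E. 2008. Extended ASP tableaux and rule redundancy in normal logic programs. \emph{Theory and Practice of Logic Programming} 8, 691--716. arXiv:0809.3204.

Kraj\'\i\v{c}ek, J. 2001. On the weak pigeonhole principle. \emph{Fundamenta Mathematicae} 170, 123--140.

Kraj\'\i\v{c}ek, J., Pudl\'ak, P., and Woods, A. 1995. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. \emph{Random Structures and Algorithms} 7, 15--39.

Maciel, A., Pitassi, T., and Woods, A. R. 2002. A new proof of the weak pigeonhole principle. \emph{Journal of Computer and System Sciences} 64, 843--872.

Manthey, N., Heule, M. J. H., and Biere, A. 2012. Automated reencoding of Boolean formulas. In \emph{Proc.\ HVC 2012}.

Miller, G. L., Peng, R., and Xu, S. C. 2013. Parallel graph decompositions using random shifts. In \emph{Proc.\ SPAA 2013}.

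Miller, G. L., Peng, R., Vladu, A., and Xu, S. C. 2015. Improved parallel algorithms for spanners and hopsets. In \emph{Proc.\ SPAA 2015}.

Pitassi, T., Beame, P., and Impagliazzo, R. 1993. Exponential lower bounds for the pigeonhole principle. \emph{Computational Complexity} 3, 97--140.

Segerlind, N., Buss, S., and Impagliazzo, R. 2004. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. \emph{SIAM Journal on Computing} 33, 1171--1200.

Sheshadri, K. 2026. Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares. arXiv:2607.23471.

Tseitin, G. S. 1968. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}.

\endgroup
\end{document}
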